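# Stable noise under an arbitrary bounded signal: root-$n$ estimation of the tail index stops at the Cauchy law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we ask how well the tail index $\alpha$ of symmetric stable observation noise can be learned when the regression function cannot be learned at all. The signal is only assumed to be bounded, so every observation has its own nuisance parameter. The local minimax mean squared error for $\alpha$ is then of order $1/n$ if $\alpha<1$. It is asymptotic to $(\log\log n)/n$ if $\alpha=1$, and to $A_\alpha(\log n/\log\log n)^{\alpha-1}/n$ if $1<\alpha<2$, with an explicit constant $A_\alpha$. For $\alpha\ge1$ the leading term depends neither on the noise scale nor on the size of the signal. One estimator attains all three rates and comes arbitrarily close to the constants, also when the inputs are chosen sequentially. Finally, for grid designs in any dimension, we find the minimax rate under every concave modulus of continuity. Root-$n$ estimation is possible if and only if $\alpha<1$ or the modulus is Hölder of some positive order.

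## 1 Introduction

Heavy-tailed observation noise is a common way to make a Gaussian-process surrogate robust. Upadhye and Mani (2026) showed that the tails of such a surrogate can be learned from one realization when they are placed in the noise, and not when they come from a common random scale. Their observation-level model is $y_i=f(x_i)+\sigma\varepsilon_i$, with symmetric $\alpha$-stable errors. Each of their estimators of $\alpha$ begins by removing $f$, through differencing or smoothing. Accordingly, their root-$n$ results need one-dimensional inputs that fill an interval. They also need a Hölder exponent above $1/4$, $1/2$ or $3/2$, depending on the estimator.

The reason they give for learnability, however, is that each observation carries its own mixing variable, and this reason does not involve $f$. Moreover, in Bayesian optimization (BO) the inputs are multivariate, depend on past responses and need not fill the domain. This suggests our question: what does it cost to estimate $\alpha$ if the signal cannot be removed?

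The closest earlier work concerns the variance of Gaussian noise. Wang et al. (2008) and Cai et al. (2009) showed that a rough mean slows variance estimation by a power of $n$. For means that are only bounded, Kotekal (2024) found the minimax squared error $(\log\log n/\log n)^2$. In convolution models with stable noise, Butucea and Matias (2005) and Butucea et al. (2008) estimated the scale and the index by assuming that the signal density is rougher than the noise density, an approach that gives logarithmic rates. One may also treat the signal as a second-order perturbation of the tail and use the estimator of Hill (1975). Over second-order classes, a power of $n$ is then lost (Hall and Welsh, 1984).

Several of our tools are known. Deconvolved estimating functions appear in Stefanski (1989), and moment conditions free of incidental parameters in Bonhomme (2012). Mies (2020) estimates jump activity with test functions that vanish near the origin. For moment-based priors and their duality with bias correction, see Lepski et al. (1999) and Polyanskiy and Wu (2019). The growth of polynomials under the weight $\exp(-|t|^\alpha)$ was determined by Rakhmanov (1984) and Mhaskar and Saff (1984). To our knowledge, the following results are new.

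- **(a)** The minimax risk for $\alpha$ under a bounded signal has three regimes, separated at $\alpha=1$. We find the exact constant for $\alpha\ge1$ (Theorem 1).
- **(b)** One estimator adapts to the three regimes under any sequential design (Theorem 2). A slight modification gives uniformly valid confidence intervals (Corollary 1).
- **(c)** On grids in any dimension, we find the minimax rate for every concave modulus of continuity (Theorem 3). In particular, every positive Hölder exponent allows root-$n$ estimation.

Thus the loss from an arbitrary bounded signal is at most logarithmic, and for $\alpha\ge1$ it is incurred in full by signals of any fixed size, however small.

Section 2 sets up the problem. Section 3 treats bounded signals, Section 4 treats continuous signals, and Section 5 concludes. The longer proofs are in the Supplementary Material at the end.

## 2 Signals that cannot be removed from the data

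In this section, we define the model, the risk and a radius that governs the answer. We observe
$$y_i=f_i+\sigma\varepsilon_i,\qquad i=1,\dots,n,$$
where the $\varepsilon_i$ are iid with characteristic function $\exp(-|t|^\alpha)$. Both components of $\theta=(\alpha,\sigma)\in(0,2)\times(0,\infty)$ are unknown. Put $L=\log n$. For $\theta_0=(\alpha_0,\sigma_0)$ and a set $\mathcal F$ of signal vectors, the local minimax risk is
$$\mathcal R_n(\theta_0,\mathcal F)=\inf_{\hat\alpha}\ \sup_{|\theta-\theta_0|\le1/L}\ \sup_{f\in\mathcal F}\ \mathbb E(\hat\alpha-\alpha)^2 .$$

Our upper bounds also allow *predictable* signals. This means that, for some filtration $(\mathcal G_i)$, $f_i$ is $\mathcal G_{i-1}$-measurable, and $\varepsilon_i$ is $\mathcal G_i$-measurable and independent of $\mathcal G_{i-1}$. The values $f(x_i)$ along a BO run are predictable, whatever the input space and the acquisition rule.

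**The stable family.** We write $\widehat G(t)=\int e^{its}G(s)\,ds$, and $C$ for constants that may change between occurrences. The Lévy–Khintchine formula reads
$$\psi_\theta(t):=|\sigma t|^\alpha=\int(1-\cos ts)\,m_\theta(s)\,ds,\qquad m_\theta(s)=c_\alpha\sigma^\alpha|s|^{-1-\alpha},$$
with $c_\alpha=\Gamma(1+\alpha)\sin(\pi\alpha/2)/\pi$. The intensity of jumps larger than $r$ is $\Lambda_\theta(r)=2c_\alpha\sigma^\alpha/(\alpha r^\alpha)$, written $\Lambda_\alpha(r)$ when $\sigma=1$.

The density $p_\theta$ of $\sigma\varepsilon_i$ is smooth, even, positive and decreasing in $|x|$. Uniformly over compact sets of $\theta$,
$$\lim_{|x|\to\infty}\frac{p_\theta(x)}{m_\theta(x)}=1,\qquad |\partial_\theta^\beta p_\theta(x)|\le Cp_\theta(x)\log^{|\beta|}(2+|x|)\quad(|\beta|\le2);\tag{1}$$
see Upadhye and Mani (2026, Proposition 4 and Lemma S1).

**The radius.** Let
$$\lambda_\alpha=\Big(\int_0^1\frac{u^{\alpha-1}\,du}{\sqrt{1-u^2}}\Big)^{-1}\le1,\qquad A_\alpha=\alpha^2\,4^{1-\alpha}\,\frac{\Gamma(1-\alpha/2)}{\Gamma(\alpha/2)}\Big(\frac{\alpha}{\alpha-1}\Big)^{2\alpha-1}\quad(\alpha>1).$$
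Fix $D\ge1$. A frequency $a\ge1$ and an integer degree $K$ are *admissible for* $\alpha$ if $\lambda_\alpha a^\alpha\le K\le Da^{\alpha\vee1}$. For such a pair, put
$$R=R(\alpha,a,K)=\alpha\lambda_\alpha\int_1^ar^{\alpha-2}\,dr+\frac{K-\lambda_\alpha a^\alpha}{a}\ \le\ K.\tag{2}$$

Suppose that $a=(K/\lambda_\alpha)^{1/\alpha}$ and $K\to\infty$. Then $R\sim(2/\pi)\log K$ for $\alpha=1$, and $R\sim\alpha K/\{(\alpha-1)a\}$ locally uniformly for $\alpha>1$. The duplication and reflection formulas give $\lambda_\alpha/c_\alpha=2^{2-\alpha}\Gamma(1-\alpha/2)/\{\alpha\Gamma(\alpha/2)\}$. Hence
$$\frac{\alpha^2}{\Lambda_\alpha(R)}\sim\begin{cases}\log K,&\alpha=1,\\ A_\alpha\{2(\alpha-1)K/\alpha\}^{\alpha-1},&1<\alpha<2.\end{cases}\tag{3}$$

## 3 Bounded signals: the minimax risk changes at $\alpha=1$

In this section, we state the main results and derive them from two propositions.

**Theorem 1 (Minimax risk).** *For every $M>0$ and $\sigma_0>0$,*
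$$n\,\mathcal R_n(\theta_0,[-M,M]^n)\ \begin{cases}\asymp1,&0<\alpha_0<1,\\ \sim\log\log n,&\alpha_0=1,\\ \sim A_{\alpha_0}\Big(\dfrac{\log n}{\log\log n}\Big)^{\alpha_0-1},&1<\alpha_0<2.\end{cases}$$

The upper bound does not require knowledge of $\theta_0$. Let $\Theta=[\alpha_-,\alpha_+]\times[\sigma_-,\sigma_+]$ be a compact subset of $(0,2)\times(0,\infty)$.

**Theorem 2 (Adaptation and sequential designs).** *Given $\Theta$, $M$ and $\epsilon>0$, there is one estimator with the following property for every $\alpha_0\in[\alpha_-,\alpha_+]$. Take the supremum of $n\,\mathbb E(\hat\alpha-\alpha)^2$ over $\theta\in\Theta$ with $|\alpha-\alpha_0|\le1/L$ and over predictable signals bounded by $M$. This supremum is $O(1)$ if $\alpha_0<1$. If $\alpha_0\ge1$, it is at most $1+\epsilon+o(1)$ times the right side in Theorem 1.*

Both bounds come from the quantity $\alpha^2/\{n\Lambda_\alpha(R)\}$. This is the asymptotic variance of Hill's estimator for an observer who sees exactly those jumps of the noise that exceed $\sigma R$.

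### 3.1 An estimator that ignores the signal

Fix $\eta\in(0,1/4)$. The construction has four steps.

**(a) Pilot.** We use the two-point estimator of Press (1972) at a small argument. Let $n_0=\lfloor\sqrt n\rfloor$, $t_n=n^{-1/20}$ and $Y(t)=n_0^{-1}\sum_{i\le n_0}(1-\cos ty_i)$. Solve $Y(t)=(\sigma t)^\alpha$ at $t=t_n,2t_n$. Let $\tilde\theta=(\tilde\alpha,\tilde\sigma)$ be the nearest point of a finite $1/n$-net of $\Theta$, or any point of the net if there is no solution.

Each summand has conditional mean $(\sigma t)^\alpha\{1+O(t^\alpha+t^{2-\alpha})\}$. By Azuma's inequality, $Y(t)$ is within $t_n^4$ of the average of these means, except with probability $O(n^{-2})$. So, with $\gamma=\min(\alpha_-,2-\alpha_+)/40$,
$$P(|\tilde\theta-\theta|>n^{-\gamma})=O(n^{-2}),\tag{4}$$
uniformly over $\Theta$ and over predictable signals bounded by $M$.

We divide the remaining observations by $\tilde\sigma$, so that the pilot becomes $(\tilde\alpha,1)$. The tuning constants $a,K,\rho$ below are functions of the pilot, and $R=R(\tilde\alpha,a,K)$.

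**(b) Test function.** Let $\pi_\alpha(s)=(\alpha/2)|s|^{-1-\alpha}$ and $S_\alpha(s)=(1/\alpha-\log|s|,\,1)^\top$. Let $G$ be $(\log|s|,1)^\top$ multiplied by a smooth even cut-off with compact support in $\{|s|\ge1\}$. Put
$$B_\alpha=\int GS_\alpha^\top\pi_\alpha,\qquad\Sigma_\alpha=\int GG^\top\pi_\alpha,\qquad v_\alpha=[B_\alpha^{-1}\Sigma_\alpha B_\alpha^{-\top}]_{11}.$$
The vector $(\log|s|,1)^\top$ is an invertible linear image of $S_\alpha$, and $\int_{|s|>1}S_\alpha S_\alpha^\top\pi_\alpha=\operatorname{diag}(\alpha^{-2},1)$. Hence $v_\alpha\to\alpha^2$ uniformly on $[\alpha_-,\alpha_+]$ as the cut-off increases to one. We fix $G$ so that $B_\alpha$ is invertible and $v_\alpha\le(1+\eta)\alpha^2$ on this interval.

**(c) Correction.** We perturb $G(\cdot/\rho)$ so that it vanishes to high order at the origin and can be deconvolved.

**Lemma 1 (A flat test function).** *Let $(a,K)$ be admissible for $\tilde\alpha$, let $\rho\ge\max\{1,(1+\eta)R\}$, and put $\varphi(t)=(\rho/2\pi)\widehat G(\rho t)e^{-t^2}$. There is an $\mathbb R^2$-valued measure $\tau$ on $[-a,a]$ such that $\kappa=\varphi\,dt-\tau$ and $h(x)=\int\cos(tx)\,\kappa(dt)$ satisfy*
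$$\int e^{|t|^{\tilde\alpha}}|\tau|(dt)\le C\rho e^{-\eta\rho/2},\qquad|h(x)|\le C\Big\{\frac{e|x|(a\vee\sqrt K)}K\Big\}^K.\tag{5}$$
*Here $C$ depends only on $\Theta$, $D$, $\eta$ and $G$.*

**(d) Estimating equation.** Put $g_\theta(y)=\int\cos(ty)e^{\psi_\theta(t)}\kappa(dt)$. At the true parameter,
$$\mathbb E\{g_\theta(y_i)\mid\mathcal G_{i-1}\}=h(f_i).\tag{6}$$
We use the coordinates $\vartheta=(\alpha,\log\Lambda_\theta(\rho))$. Let $\mathcal B$ be the closed ball of radius $n^{-\gamma/2}$ around the pilot in these coordinates. If $\sum_{i>n_0}g_\vartheta(y_i)=0$ has a unique root in $\mathcal B$, let $\hat\alpha$ be its first coordinate. Otherwise let $\hat\alpha=\tilde\alpha$.

**Proposition 1 (Risk of the estimator).** *Fix $\Theta,M,D,\eta,G$ and $c>0$. There is $\rho_0\ge1$ such that the following holds for all large $n$. Let $\theta\in\Theta$, and let the signal be predictable with $|f_i|\le M_n\le M$. Suppose that $|\tilde\theta-\theta|\le n^{-\gamma}$, that $(a,K)$ is admissible for $\tilde\alpha$, and that*
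$$K\le L^3,\qquad(1+\eta)R+\rho_0\le\rho\le L^4,\qquad\Big\{\frac{eM_n(a\vee\sqrt K)}{\sigma_-K}\Big\}^K\le n^{-1/2-c}.\tag{7}$$
*Then*
$$\mathbb E\{(\hat\alpha-\alpha)^2\mid\mathcal G_{n_0}\}\le\frac{(1+\eta)v_\alpha}{n\Lambda_\alpha(\rho)}.$$
*Along any sequence of such models with $\rho\to\infty$, conditionally on $\mathcal G_{n_0}$,*
$$\{n\Lambda_\alpha(\rho)/v_\alpha\}^{1/2}(\hat\alpha-\alpha)\Rightarrow N(0,1).$$

Lemma 1 and Proposition 1 are proved in Section S2.

*Proof of Theorem 2.* Take $D=\max(1,e^2M/\sigma_-)$ and $\rho=(1+\eta)R+\rho_0$.

If $\tilde\alpha\le1+(\log L)^{-1/2}$, take $K=\lceil L\rceil$ and $a=(K/D)^{1/(\tilde\alpha\vee1)}$. For large $n$ this pair is admissible and $a\vee\sqrt K\le K/D$. So the $K$th power in (7) is at most $e^{-K}\le1/n$.

Otherwise take
$$K=\Big\lceil\frac{(1+\eta)\tilde\alpha L}{2(\tilde\alpha-1)\log L}\Big\rceil,\qquad a=(K/\lambda_{\tilde\alpha})^{1/\tilde\alpha}\ge\sqrt K.$$
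This pair is also admissible. Since $(1-1/\tilde\alpha)\log K\to\infty$, the logarithm of the $K$th power in (7) is
$$-\{1+o(1)\}(1-1/\tilde\alpha)K\log K\le-\{1+\eta+o(1)\}L/2.$$
Thus (7) holds in both cases, with $c=\eta/4$. By (4) and Proposition 1, it remains to evaluate $(1+\eta)^2\alpha^2/\Lambda_\alpha(\rho)$ when $|\tilde\alpha-\alpha_0|\le2/L$.

- If $\alpha_0<1$, then $R\le C+D$ by (2), so this quantity is bounded.
- If $\alpha_0=1$, then $a^{|\tilde\alpha-1|}\to1$ and $K/a\le2D$. So $R\sim(2/\pi)\log L$, and the quantity is asymptotic to $(1+\eta)^3\log L$.
- If $\alpha_0>1$, then by (3) it is asymptotic to $(1+\eta)^{2\alpha_0+1}A_{\alpha_0}(L/\log L)^{\alpha_0-1}$.

It suffices to choose $\eta$ with $(1+\eta)^5\le1+\epsilon$. ∎

**Corollary 1 (Confidence intervals).** *Add $\log\log L$ to the radius $\rho$ above. Then the coverage of*
$$\hat\alpha\pm z_{1-q/2}\,[v_{\tilde\alpha}/\{n\Lambda_{\tilde\alpha}(\rho)\}]^{1/2}$$
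*tends to $1-q$, uniformly over $\Theta$ and over predictable signals bounded by $M$.*

*Proof.* Now $\rho\to\infty$ along every sequence of models, so the normal limit in Proposition 1 applies. By (4), replacing $\alpha$ by $\tilde\alpha$ changes the variance by a factor $1+o_p(1)$. ∎

### 3.2 Why no estimator does better: the signal imitates the small jumps

**Proposition 2 (Lower bound).** *Let $\alpha_0\in[1,2)$, $c>0$, $M_n\to0$ and $K=K_n\to\infty$. Put $a=(K/\lambda_{\alpha_0})^{1/\alpha_0}$ and $R=R(\alpha_0,a,K)$. If*
$$K\log\{K/(aM_n)\}\le(1/2-c)L,\tag{8}$$
*then*
$$n\,\mathcal R_n(\theta_0,[-M_n,M_n]^n)\ge\{1-o(1)\}\,\alpha_0^2/\Lambda_{\alpha_0}(R).$$
*The same holds along any subsequence of $n$.*

*Outline of the proof.* A change of $\alpha$ alters the Lévy density at every jump size. We draw the $f_i$ from a law on $[-M_n,M_n]$ that changes with $\alpha$. This law can be chosen to cancel, to first order and up to a negligible error, the change at all jump sizes up to nearly $R$, although $R\to\infty$ and $M_n\to0$. Only the Fisher information of the larger jumps remains. The full proof is in Section S3.

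*Proof of Theorem 1.* The upper bounds follow from Theorem 2, since $\epsilon$ is arbitrary.

The submodel with $f=0$ and $\sigma=\sigma_0$ has locally bounded Fisher information by (1). The van Trees inequality, recalled in Section S3, therefore gives $\liminf n\mathcal R_n>0$ for every $\alpha_0$.

For $\alpha_0\ge1$, take $M_n=1/\log L$, which is eventually below $M$. If $\alpha_0=1$, then $K=\lfloor L/\log L\rfloor$ makes the left side of (8) $o(L)$. If $\alpha_0>1$, then
$$K=\Big\lfloor\frac{(1-3c)\alpha_0L}{2(\alpha_0-1)\log L}\Big\rfloor$$
makes it $\{1-3c+o(1)\}L/2$. Apply Proposition 2 and (3), and let $c\downarrow0$. ∎

**Remark 1 (Why the Cauchy law is critical).** The integral in (2) stays bounded as $a\to\infty$ exactly when $\alpha<1$. This is also the threshold in Bernstein's approximation problem: polynomials are dense under the weight $\exp(-|t|^\alpha)$ if and only if $\alpha\ge1$ (see Lubinsky, 2007). Here the weight is the characteristic function of the noise, and the coefficients of the polynomial correspond to moments of the signal.

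## 4 Continuous signals: root-$n$ estimation needs $\alpha<1$ or a Hölder modulus

In this section, we determine how much continuity restores the root-$n$ rate. Let the inputs form the regular grid of spacing $n^{-1/d}$ in $(0,1]^d$. Let $\omega\not\equiv0$ be continuous, concave and nondecreasing, with $\omega(0)=0$. Let $\mathcal F_\omega$ consist of the vectors $(f(x_i))_i$ with $|f(x)-f(x')|\le\omega(\|x-x'\|)$ for all $x,x'$. Put
$$\delta_n=\omega(n^{-1/d}),\qquad k_n=2+\frac{L}{\log(L/\delta_n)}.$$

**Theorem 3 (General modulus of continuity).** *For every $d$ and $\omega$,*
$$n\,\mathcal R_n(\theta_0,\mathcal F_\omega)\asymp\begin{cases}1,&\alpha_0<1,\\ \log k_n,&\alpha_0=1,\\ k_n^{\alpha_0-1},&1<\alpha_0<2.\end{cases}$$
*In particular, $\mathcal R_n=O(1/n)$ if and only if $\alpha_0<1$, or $\omega(u)=O(u^\beta)$ as $u\downarrow0$ for some $\beta>0$.*

*Proof. Upper bound.* Pair consecutive points along a nearest-neighbor path through the grid. The $\lfloor n/2\rfloor$ differences follow our model with scale $2^{1/\alpha}\sigma$ and a signal bounded by $\delta_n\to0$. For $\alpha_0<1$, apply Theorem 2.

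For $\alpha_0\ge1$, apply Proposition 1 with $D=1$, $a=K^{1/(\tilde\alpha\vee1)}$ and $\rho=(1+\eta)R+\rho_0$. Take $K=\lceil C_0k_n^2\rceil$ if $\alpha_0=1$, and $K=\lceil C_0k_n\rceil$ if $\alpha_0>1$. For (7) it suffices that $(C\delta_na/K)^K\le1/n$. We check this for a large constant $C_0$.

- If $\delta_n\le1/L$, then $k_n\ge L/\{2\log(1/\delta_n)\}$, so $(C\delta_n)^K\le1/n$.
- If $\delta_n>1/L$, then $k_n\ge L/(2\log L)$, and eventually $C\delta_n\le1/e$. For $\alpha_0=1$ we have $K\ge L$. For $\alpha_0>1$ we have $K\log(K/a)=(1-1/\tilde\alpha)K\log K\ge L$.

By (2), $\rho^\alpha$ is $O(\log k_n)$ for $\alpha_0=1$ and $O(k_n^{\alpha_0-1})$ for $\alpha_0>1$, as required.

*Lower bound.* The submodel $f=0$ gives $\liminf n\mathcal R_n>0$. So it suffices to treat $\alpha_0\ge1$ along subsequences with $k_n\to\infty$.

Every vector in $[-\delta_n/2,\delta_n/2]^n$ belongs to $\mathcal F_\omega$. Indeed, $\omega$ is subadditive, so $f(x)=\min_i\{f_i+\omega(\|x-x_i\|)\}$ is an interpolant with modulus $\omega$. With $M_n=\delta_n/2$ and $K=\lfloor k_n/8\rfloor$, the left side of (8) is eventually at most $K\log(L/\delta_n)\le L/4$. Proposition 2 and (3) give the bound.

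Finally, $k_n$ is bounded if and only if $\delta_n$ decays at least like a power of $n$. By monotonicity of $\omega$, this is the Hölder condition. ∎

## 5 Concluding remarks

The tail index of stable noise can be learned without learning the regression function. For $\alpha<1$ this costs at most a constant factor. For $\alpha\ge1$, an arbitrarily small bounded signal hides the information in the body of the noise law, and the minimax risk is that of Hill's estimator beyond a slowly growing radius.

**Scope.** The noise is assumed to be exactly symmetric stable with $\alpha<2$, and the estimator uses a known bound on the signal. The results are asymptotic and involve iterated logarithms. We make no claim about accuracy at the sample sizes usual in BO.

**Open problems.**

- **(a)** For $\alpha<1$, and in Theorem 3, we have found the order of the risk but not its constant.
- **(b)** The characteristic function of Student-$t$ noise decays exponentially for all degrees of freedom $\nu$, as in the Cauchy case. We conjecture that the minimax risk for $\nu$ under a bounded signal has order $(\log\log n)^\nu/n$.

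---

# Supplementary Material

## S1 Polynomials under the weight $\exp(-|t|^\alpha)$

In this section, we show that $R$ measures the growth of weighted polynomials at distance one from the real axis. The two lemmas are versions of classical estimates (Rakhmanov, 1984; Mhaskar and Saff, 1984), proved here in the form we need.

Let $H\ge0$ be the Green function of $\mathbb C\setminus[-1,1]$ with pole at infinity. Thus $H(w)=|\operatorname{Im}\arcsin w|$ and $\cosh H(w)=(|w-1|+|w+1|)/2$. We use the elementary bounds
$$|\operatorname{Im}w|\le\sinh H(w),\qquad H(w)\le\log(1+2|w|),\qquad|H(w)-H(w')|\le\sqrt{2|w-w'|},$$
together with $H(w)\le|\operatorname{Im}w|+C|w|^b$ for $1\le b\le3$. Bernstein's inequality states that $|P(z)|\le e^{KH(z/a)}\max_{[-a,a]}|P|$ when $\deg P\le K$.

Define
$$U(z)=\int_0^aH(z/r)\,d(\lambda_\alpha r^\alpha).$$
Integration by parts gives $\int_0^{|t|}\operatorname{arcosh}(|t|/r)\,d(\lambda_\alpha r^\alpha)=|t|^\alpha$. So $U(t)\le|t|^\alpha$ on $\mathbb R$, with equality on $[-a,a]$.

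**Lemma S1 (Upper growth bound).** *Let $(a,K)$ be admissible for $\alpha\in[\alpha_-,\alpha_+]$, and let $\deg P\le K$. Then, for real $x$,*
$$|P(x\pm i)|\le Ce^{R+x^2/2}\max_{|t|\le a}|P(t)|e^{-|t|^\alpha},$$
*where $C$ depends only on $\alpha_\pm$ and $D$.*

*Proof.* Normalize the maximum to one, and put $V(z)=U(z)+(K-\lambda_\alpha a^\alpha)H(z/a)$. This function is continuous, and harmonic off $[-a,a]$. It equals $|t|^\alpha$ on $[-a,a]$ and $K\log|z|+O(1)$ at infinity. By the maximum principle, $\log|P|\le V$.

Let $z=x\pm i$. In the integral defining $U$, use $H(z/r)\le\log(1+2|z|/r)$ for $r\le|z|$, and $H(z/r)\le1/r+C|z|^3/r^3$ for $r>|z|\ge1$. This gives
$$U(z)\le\alpha\lambda_\alpha\int_1^ar^{\alpha-2}dr+C|z|^\alpha.$$
Also $H(z/a)\le1/a+C|z/a|^{\alpha\vee1}$ and $K\le Da^{\alpha\vee1}$. Hence $V(z)\le R+C|z|^{\alpha\vee1}\le R+x^2/2+C$, because $\alpha_+<2$. ∎

**Lemma S2 (The bound is nearly attained).** *Fix $\alpha\in[1,2)$ and $\eta\in(0,1/4)$, and let $a=(K/\lambda_\alpha)^{1/\alpha}$. For large $K$ there is a complex polynomial $\Pi$ of degree at most $K-3$ such that, for all real $t$,*
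$$|\Pi^{(j)}(t)|\le CR^Ce^{(1-\eta)|t|^\alpha}\quad(j=0,1,2),\qquad|\Pi(t-i)|\ge e^{(1-2\eta)R}.$$

*Proof. The case $\alpha=1$.* Take $\Pi(t)=\prod_{k=1}^{K-3}(1+ibt/k)$ with $b=2(1-\eta)/\pi$. Euler's product gives $|\Pi(t)|^2\le\sinh(\pi bt)/(\pi bt)\le e^{\pi b|t|}$. Each factor has modulus at least one on $\mathbb R$, so
$$|\Pi^{(j)}(t)|\le\Big(b\sum_{k\le K}1/k\Big)^j|\Pi(t)|\le CR^j|\Pi(t)|.$$
Finally, $|\Pi(t-i)|\ge\prod_k(1+b/k)\ge K^b/C$, and $R\sim(2/\pi)\log K$.

*The case $\alpha>1$.* Fix $J$ with $J^{-1}\sum_{l=1}^J(l/J)^{-1/\alpha}>(1-\eta)\alpha/(\alpha-1)$. Put $k=\lfloor(K-3)/J\rfloor$, $r_l=a(l/J)^{1/\alpha}$ and
$$\Pi(t)=\prod_{l=1}^JT_k\{(1-\eta)t/r_l\}.$$
Here $T_k$ is the Chebyshev polynomial, which satisfies $\sinh(kH)\le|T_k|\le e^{kH}$.

For real $t$, $H(t/r)$ is nonincreasing in $r$. Also $\lambda_\alpha(r_l^\alpha-r_{l-1}^\alpha)=K/J\ge k$. Therefore
$$k\sum_lH\{(1-\eta)t/r_l\}\le U\{(1-\eta)t\}\le(1-\eta)|t|^\alpha.$$
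Once $r_1\ge1$, moving $t$ by at most $K^{-2}$ in $\mathbb C$ changes the left side by at most $\sqrt2$. Cauchy's estimates then give the first claim, since $K\le CR^C$.

For the second claim,
$$kH\{(1-\eta)(t-i)/r_l\}\ge k\operatorname{arsinh}\{(1-\eta)/r_l\}\sim(1-\eta)k/r_l\to\infty.$$
Summing over $l$ gives $\log|\Pi(t-i)|\ge\{1-o(1)\}(1-\eta)^2R$, uniformly in $t$. ∎

## S2 The estimator: proofs of Lemma 1 and Proposition 1

In this section, we construct the correction $\tau$ and expand the estimating equation.

*Proof of Lemma 1.* Write $G=G_++G_-$, with supports in $[1,\infty)$ and $(-\infty,-1]$. On the line $\operatorname{Im}z=\pm1$ we have $|\widehat{G_\pm}(\rho z)|\le Ce^{-\rho}$. Let $\deg P\le K$, and shift the two parts of $\int P\varphi$ to these lines. By Lemma S1,
$$\Big|\int P\varphi\,dt\Big|\le C\rho e^{-\rho}\sum_\pm\int|P(x\pm i)|e^{-x^2}dx\le C\rho e^{R-\rho}\max_{|t|\le a}|P(t)|e^{-|t|^{\tilde\alpha}}.$$
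Moreover $R-\rho\le-\eta\rho/2$. The Hahn–Banach and Riesz theorems, applied to each coordinate, give a measure $\tau$ that satisfies the first bound in (5) and has $\int P\,d\tau=\int P\varphi\,dt$ whenever $\deg P\le K$.

Thus $\kappa$ annihilates these polynomials. By Taylor's theorem,
$$|h(x)|\le\frac{|x|^K}{K!}\int|t|^K|\kappa|(dt)\le C\frac{|x|^K}{K!}(K^{K/2}+a^K),$$
where we used $|t|^Ke^{-t^2}\le K^{K/2}$. The inequality $K!\ge(K/e)^K$ gives the second bound. ∎

*Proof of Proposition 1.* We condition on $\mathcal G_{n_0}$ and use the rescaled data. Thus $\sigma=1+O(n^{-\gamma})$ and $|f_i|\le M_n/\sigma_-$. Write $\Lambda=\Lambda_\theta(\rho)\sim\Lambda_\alpha(\rho)\asymp\rho^{-\alpha}$. The symbol $o_\rho(1)$ denotes a term that tends to zero as $\rho\to\infty$, uniformly in the other varying quantities.

*Smoothness.* Since $a,\rho\le L^C$, the true $\vartheta$ is within $L^Cn^{-\gamma}$ of the center of $\mathcal B$. For $\vartheta'\in\mathcal B$ and large $n$, we have $\psi_{\vartheta'}(t)\le|t|^{\tilde\alpha}+1$ on $[-a,a]$, and $\psi_{\vartheta'}(t)\le C+t^2/2$ on $\mathbb R$. So, by (5), $g_{\vartheta'}(y)$ and its first two derivatives in $\vartheta'$ are bounded by $L^C$ on $\mathcal B\times\mathbb R$.

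*Variance.* We have $|e^{\psi_\theta(t)-t^2}-1|\le C|t|^\alpha$ on $\mathbb R$. Fourier inversion and (5) give
$$\sup_y|g_\theta(y)-G(y/\rho)|\le C\int\rho|\widehat G(\rho t)||t|^\alpha dt+C\rho e^{-\eta\rho/2}\le C\Lambda.$$
By (1), $\rho\,p_\theta(\rho s-f_i)=\Lambda\pi_\alpha(s)\{1+o_\rho(1)\}$ on the support of $G$. Hence
$$\mathbb E\{g_\theta g_\theta^\top(y_i)\mid\mathcal G_{i-1}\}=\Lambda\{\Sigma_\alpha+o_\rho(1)\}.\tag{S1}$$

*Jacobian.* Differentiating under the integral gives
$$\mathbb E\{\partial_\vartheta g_\vartheta(y_i)\mid\mathcal G_{i-1}\}=\int\cos(tf_i)\,\kappa(dt)\,\partial_\vartheta\psi_\vartheta(t).$$
In the coordinates $\vartheta=(\alpha,\zeta)$,
$$\psi_\vartheta(t)=e^\zeta\frac{\alpha}{2c_\alpha}|\rho t|^\alpha=e^\zeta\int(1-\cos\rho ts)\,\pi_\alpha(s)\,ds.$$
In particular $|\partial_\vartheta\psi_\vartheta(t)|\le C\Lambda(1+\rho^2t^2)$. By (5), $\tau$ contributes $O(\Lambda\rho^3e^{-\eta\rho/2})$.

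In the contribution of $\varphi$, substitute $u=\rho t$. Since $\widehat G$ is a Schwartz function, replacing $\cos(uf_i/\rho)e^{-u^2/\rho^2}$ by one costs $\Lambda o_\rho(1)$. By Fubini's theorem and $G(0)=0$, the remaining term is
$$\partial_\vartheta\Big\{\frac{e^\zeta}{2\pi}\iint\widehat G(u)(1-\cos us)\pi_\alpha(s)\,ds\,du\Big\}=-\partial_\vartheta\Big\{e^\zeta\int G\pi_\alpha\Big\}=-\Lambda B_\alpha.$$
So the average $J$ of these conditional Jacobians satisfies
$$J=-\Lambda\{B_\alpha+o_\rho(1)\}.\tag{S2}$$
For large $\rho_0$, it follows that $\|J^{-1}\|\le C/\Lambda\le L^C$.

*Expansion.* Let $\Psi(\vartheta')=(n-n_0)^{-1}\sum_{i>n_0}g_{\vartheta'}(y_i)$. By (5)–(7), $\Psi(\vartheta)=Z+O(n^{-1/2-c})$, where $Z$ is the average of the martingale differences $g_\theta(y_i)-h(f_i)$. By Azuma's inequality, except with probability $O(n^{-2})$,
$$|Z|+\|\partial\Psi(\vartheta)-J\|\le L^Cn^{-1/2}.$$

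On this event, the map $\vartheta'\mapsto\vartheta'-J^{-1}\Psi(\vartheta')$ has Lipschitz constant at most $L^Cn^{-\gamma/2}$ on $\mathcal B$, and it moves $\vartheta$ by at most $L^Cn^{-1/2}$. Its image therefore lies within $L^Cn^{-\gamma}$ of the center, so it is a contraction of $\mathcal B$ into itself. Its fixed point is the unique root of $\Psi$ in $\mathcal B$, and equals $\vartheta-J^{-1}\Psi(\vartheta)+O(L^Cn^{-1/2-\gamma/2})$. By (S2), for some $c'>0$,
$$\hat\alpha-\alpha=\Lambda^{-1}\{(1,0)B_\alpha^{-1}+o_\rho(1)\}Z+O(n^{-1/2-c'}).$$

By (S1), $\mathbb EZZ^\top=n^{-1}\Lambda\{\Sigma_\alpha+o_\rho(1)+o(1)\}$. On the exceptional event $\hat\alpha$ is bounded. The risk bound follows for large $\rho_0$ and $n$.

If $\rho\to\infty$, the predictable covariance of $(n/\Lambda)^{1/2}Z$ is $\Sigma_\alpha+o(1)$, and its increments are at most $L^Cn^{-1/2}$. The martingale central limit theorem gives the normal limit. ∎

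## S3 The least favorable signal: proof of Proposition 2

In this section, we construct the prior on the signal and bound the Fisher information of the resulting model.

Write $\alpha=\alpha_0$ and $T=K/M_n$. Since $K/a\ge\lambda_\alpha$, we have $T/a\to\infty$, and (8) gives $R\le K=o(L)$. Dividing the data by $\sigma_0$ changes the left side of (8) by $O(K)$. So we may assume $\sigma_0=1$, after decreasing $c$. We also take $M_n\le1$.

Write $m=m_{\theta_0}$, $p=p_{\theta_0}$ and $W(t)=e^{-|t|^\alpha}$. Fix $\eta\in(0,1/4)$, and put
$$r=(1-3\eta)R,\qquad\ell(s)=m(s)\{1/\alpha-\log(|s|/r)\}.$$
Let $\mu_0$ be the uniform law on $[-M_n,M_n]$, and define the even entire function
$$F(z)=\widehat{\mu_0}(z)\int_{|s|\le r}(1-\cos zs)\,\ell(s)\,ds.$$

**Lemma S3 (Imitating the small jumps).** *For large $n$ there is an even real function $w$ with $\int w\,d\mu_0=0$ and $|w|\le N:=(CT/a)^K$ that has the following property. With $\nu=w\mu_0$, the function $\xi$ defined by $\widehat\xi=(\widehat\nu-F)W$ satisfies*
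$$\int(1+x^2)^2\xi(x)^2\,dx\le Ce^{-\eta R}.$$

*Proof. Step 1: approximation by a polynomial.* Let $\Phi(z)=F(z)/\{z^2(z^2+4)\}$, which is analytic for $|\operatorname{Im}z|<2$. We have $|1-\cos zs|\le|zs|^2e^{|s\operatorname{Im}z|}$ and $\int_{|s|\le r}s^2|\ell(s)|\,ds\le CR$. Hence
$$|\Phi(x+iy)|\le CRe^r/(1+x^2),\qquad|y|\le1.$$

By Cauchy's formula, for real $t$,
$$\Phi(t)=\sum_\pm\frac{\mp1}{2\pi i}\int_{\operatorname{Im}z=\pm1}\frac{\Phi(z)}{z-t}\,dz.$$
Take $\Pi$ from Lemma S2, and put $\Pi_-(z)=\Pi(z)$ and $\Pi_+(z)=\Pi(-z)$. On the line $\operatorname{Im}z=\pm1$, write
$$\frac1{z-t}=\frac{\Pi_\pm(z)-\Pi_\pm(t)}{\Pi_\pm(z)(z-t)}+\frac{\Pi_\pm(t)}{\Pi_\pm(z)(z-t)}.$$
The first terms integrate to a polynomial $Q(t)$ of degree at most $K-4$. In the second terms, $|z-t|\ge1$ and $|\Pi_\pm(z)|\ge e^{r+\eta R}$. So, by Lemma S2,
$$|(\Phi-Q)^{(j)}(t)|\le CR^Ce^{-\eta R}e^{(1-\eta)|t|^\alpha},\qquad j\le2.$$

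Let $P(t)=\sum_kb_kt^k$ be the real, even part of $t^2(t^2+4)Q(t)$. Then $\deg P\le K$ and $b_0=0$. Since $F$ is real and even on $\mathbb R$,
$$|(F-P)^{(j)}(t)|\le Ce^{-\eta R/2}e^{(1-\eta/2)|t|^\alpha},\qquad j\le2.\tag{S3}$$

*Step 2: prescribing moments.* We have $|F(t)|\le CRt^2$ and $a^\alpha=K/\lambda_\alpha$, so (S3) gives $\max_{[-a,a]}|P|\le C^K$. Bernstein's inequality and Cauchy's estimates then give
$$|P(z)|\le C^K(1+|z|/a)^K,\qquad|b_k|\le C^Ka^{-k}.$$

Let $q(s)=\sum_kq_ks^k$ be a real polynomial of degree at most $2K$. Expansion in Legendre polynomials gives $\max_{[-M_n,M_n]}|q|\le(2K+1)^2\|q\|_{L^1(\mu_0)}$. As above, it follows that $|q_k|\le C^KM_n^{-k}\|q\|_{L^1(\mu_0)}$. Therefore
$$\Big|\sum_{k\le K}(-i)^kk!\,b_kq_k\Big|\le C^K\sum_{k\le K}(T/a)^k\|q\|_{L^1(\mu_0)}\le(CT/a)^K\|q\|_{L^1(\mu_0)}.$$
The sum on the left is a real linear functional of $q$, because only even $k$ occur. By the Hahn–Banach theorem, it equals $\int qw\,d\mu_0$ for some $w$ with $|w|\le N$. We replace $w$ by its even part. Then $\int w\,d\mu_0=0$, and the Taylor series of $\widehat\nu$ agrees with $P$ through order $2K$.

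*Step 3: the error of moment matching.* On $|z|\le T$ we have $|\widehat\nu|\le Ne^K$ and $|P|\le(CT/a)^K$. By the Schwarz lemma, on this disc,
$$|\widehat\nu(z)-P(z)|\le(CT/a)^K(|z|/T)^{2K}=(Ca/T)^K(|z|/a)^{2K}.$$
The same bound holds for $|z|>T$ with $|\operatorname{Im}z|\le1$, because there $|\widehat\nu|\le eN$ and $|P|\le(C|z|/a)^K$.

Next, $(1+u)^2\le C\exp\{u^\alpha/(2\lambda_\alpha)\}$ for $u\ge0$. Taking $u=|t|/a$ and $K$th powers gives $(1+|t|/a)^{2K}\le C^Ke^{|t|^\alpha/2}$. Cauchy's estimates on unit discs now yield, for real $t$, $j\le2$ and large $n$,
$$|(\widehat\nu-P)^{(j)}(t)|\le(Ca/T)^Ke^{|t|^\alpha/2}\le e^{-R}e^{|t|^\alpha/2}.$$
Thus (S3) also holds for $\Delta=\widehat\nu-F$ in place of $F-P$.

*Step 4: Fourier inversion.* The function $\Delta$ is even and vanishes at zero, so $|\Delta(t)|\le Ce^{-\eta R/2}t^2$ on $[-1,1]$. There $W'$ is bounded and $|W''(t)|\le C|t|^{\alpha-2}$ for $t\ne0$. Also $(\Delta W)'$ is continuous at zero. Together with (S3), these facts give $\|\Delta W\|_{H^2(\mathbb R)}\le Ce^{-\eta R/2}$. Plancherel's theorem completes the proof. ∎

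*Proof of Proposition 2. The submodel.* Let $\Lambda=\Lambda_\alpha(r)$ and $u_n=n^{-1/2+c/4}$. By (8) and $K=o(L)$, we have $N\le n^{1/2-c/2}$ for large $n$. Hence $Nu_n\le n^{-c/4}$.

For $|u|\le u_n$, let $\theta(u)$ have tail index $\alpha+u$ and the scale determined by $\Lambda_{\theta(u)}(r)=\Lambda$. Then
$$m_{\theta(u)}(s)=(\Lambda/r)\,\pi_{\alpha+u}(s/r),\qquad\partial_um_{\theta(u)}\big|_{u=0}=\ell.$$
The first two derivatives of $\theta(u)$ are $O(\log^2R)$, and so are eventually at most $L$. In particular $|\theta(u)-\theta_0|\le Lu_n=o(1/L)$.

Draw the $f_i$ independently from the probability measure $\mu_u=(1+uw)\mu_0$. The observations are then iid with density $q_u=\mu_u*p_{\theta(u)}$. A dot will denote differentiation in $u$.

*The score at zero.* Let $\ell_>$ and $m_>$ be the restrictions of $\ell$ and $m$ to $\{|s|>r\}$. Under the density $m_>/\Lambda$, the variable $\log(|s|/r)$ is exponential with mean $1/\alpha$. Hence
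$$\int\ell_>=0,\qquad\int\ell_>^2/m=\Lambda/\alpha^2.$$
By the Lévy–Khintchine formula, the Fourier transform of $\dot q_0$ is $(\widehat\nu-F)W+\widehat{\ell_>}\,\widehat{\mu_0}\,W$. That is,
$$\dot q_0=\xi+\ell_>*q_0.\tag{S4}$$

We claim that $m_>*p\le\{1+o(1)\}p$ uniformly on $\mathbb R$. For $|x|\le r$, (1) gives
$$m_>*p(x)\le m(r)=\{1+o(1)\}p(r)\le\{1+o(1)\}p(x).$$
For $|x|>r$ and fixed $\delta\in(0,1)$, split the convolution at $|s-x|=\delta|x|$. This gives
$$m_>*p(x)\le m\{(1-\delta)x\}+\Lambda p(\delta x)\le\{(1-\delta)^{-1-\alpha}+o(1)\}p(x),$$
and the claim follows on letting $\delta\downarrow0$. Convolving with $\mu_0$ and applying the Cauchy–Schwarz inequality, we obtain
$$(\ell_>*q_0)^2\le\{(\ell_>^2/m)*q_0\}\,(m_>*q_0)\le\{1+o(1)\}\,\{(\ell_>^2/m)*q_0\}\,q_0.\tag{S5}$$

*The information along the path.* By (1), uniformly in $|u|\le u_n$ and $x$,
$$q_u(x)\ge C^{-1}(1+|x|)^{-\alpha-1.1},\qquad|\ddot q_u(x)|\le CNL^2(1+|x|)^{-\alpha-0.9},$$
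$$q_0(x)/q_u(x)\le\{1+o(1)\}(3+|x|)^{\epsilon_n},\qquad\epsilon_n=CLu_n.$$
The first two bounds and Lemma S3 give
$$\int\frac{(\dot q_u-\dot q_0)^2+\xi^2}{q_u}\le C(Nu_nL^2)^2+Ce^{-\eta R}=o(\Lambda).$$
The third bound and (S5) give
$$\int\frac{(\ell_>*q_0)^2}{q_u}\le\{1+o(1)\}\int\frac{\ell_>^2(s)}{m(s)}(1+|s|)^{\epsilon_n}ds\int q_0(x)(3+|x|)^{\epsilon_n}dx=\{1+o(1)\}\frac\Lambda{\alpha^2}.$$
The last step uses the substitution $s=rs'$, dominated convergence and $r^{\epsilon_n}\to1$. By (S4) and Minkowski's inequality, the Fisher information $I(u)=\int\dot q_u^2/q_u$ satisfies
$$\sup_{|u|\le u_n}I(u)\le\{1+o(1)\}\Lambda/\alpha^2.$$

*Conclusion.* Give $u$ the prior density $u_n^{-1}\cos^2\{\pi u/(2u_n)\}$ on $[-u_n,u_n]$, whose Fisher information is $\pi^2/u_n^2$. The densities $q_u$ are positive and smooth in $u$, and their scores have mean zero by (1). The van Trees inequality (Gill and Levit, 1995) states that every estimator of $u$ then has Bayes mean squared error at least
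$$\Big\{n\sup_{|u|\le u_n}I(u)+\pi^2/u_n^2\Big\}^{-1}.$$

Here $u_n^{-2}=n^{1-c/2}=o(n\Lambda)$. The Bayes risk is an average of risks at deterministic signals in $[-M_n,M_n]^n$ and parameters within $1/L$ of $\theta_0$. Therefore
$$n\,\mathcal R_n(\theta_0,[-M_n,M_n]^n)\ge\{1-o(1)\}\frac{\alpha^2}\Lambda=\{1-o(1)\}(1-3\eta)^\alpha\frac{\alpha^2}{\Lambda_\alpha(R)}.$$
Since $\eta$ can be taken arbitrarily small, the proposition follows. ∎
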